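\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\WEL}{\mathrm{WEL}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MON}{\mathrm{MON}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\title{The Cost of Breaking Up a Storage Monopoly:\\
Unequal Durations and Monomial Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much welfare can be lost when a fleet of batteries passes from one owner to competing owners. The batteries are lossless and have individual power and energy limits, demand is deterministic, and the price is a monomial of degree $d\ge2$. First, we show that almost all of the welfare gain from storage can be lost. For every number $n\ge 2$ of batteries, there is a market in which a monopolist delivers a $1-O(\log d/d)$ fraction of the optimal gain, while every pure Nash equilibrium delivers an $O(1/\sqrt d)$ fraction. Second, we show that this order is the worst possible, for all demand curves and fleets of any size. Third, we determine what restores efficiency. If each battery model is operated by at least $m$ owners, and the durations (energy divided by power) are within a factor $\kappa$ of each other, then the pure Price of Anarchy is $\Theta(1+\min\{\sqrt{d/m},\sqrt\kappa\})$, with absolute constants. The loss occurs because batteries of very different durations can form a supply chain, in which one withholds energy from the other.
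\end{abstract}

\section{Introduction}

A large battery moves the electricity price against itself whenever it trades, and so it shifts less energy than a system operator would like. The usual remedy is to divide storage among several owners. Existing Price of Anarchy (PoA) results support this remedy. For linear prices, Anunrojwong et al.~\cite{ABBX} bound the ratio of the optimal to the equilibrium cost reduction by $4/3$ for one battery and by $1+1/(n(n+2))$ for $n$ identical ones. They also give a bound for unequal capacities in terms of the Herfindahl index. Jiang, Nie and Skoulakis~\cite{JNS} obtain the first two bounds in continuous time, under any convex operational constraint shared by all batteries. For a monomial price $z^d$, they show that one unconstrained battery facing a two-step demand has PoA at most $2$, whatever the degree.

Batteries differ in shape as well as in size. A \emph{fast} battery has a high power rating and stores little energy, and a \emph{slow} battery is the reverse. The two can be complements. A fast battery can absorb a brief surplus and release it gradually, at a rate that a slow battery is able to take in and carry to another part of the day. Under common ownership this transfer is internal. Under separate ownership it goes through the market, where the seller has a reason to restrict it. This suggests a question: \emph{how much welfare can be destroyed by breaking up a storage monopoly?}

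We answer it up to an absolute constant, for the monomial prices and the power and energy constraints of~\cite{JNS}, with deterministic demand. The answer is a factor of order $\sqrt d$.

\subsection{Our Contribution}

The theorems below concern pure equilibria, deterministic demand, lossless batteries with power and energy limits, and the price $z^d$ with $d\ge2$.

We construct markets in which a single owner is nearly efficient, while every equilibrium among separate owners obtains an $O(1/\sqrt d)$ fraction of the optimal gain (Theorem~\ref{thm:lower} and Corollary~\ref{cor:breakup}). Two batteries and two demand levels suffice. Hence the degree-independent guarantee of~\cite{JNS} does not survive competition between unequal batteries.

We prove a matching upper bound $O(\sqrt d)$ for every demand curve and every fleet (Theorem~\ref{thm:upper}). It does not depend on the number of batteries or on their ratings. The difficulty is that each owner attaches a different marginal value to stored energy, whereas a bound on the planner requires values that nearly agree. Our main technical step reconciles any number of them at a total loss of $O(\sqrt d)$.

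We also quantify two remedies. With at least $m$ owners of every battery model, and durations within a factor $\kappa$, the PoA has order $1+\min\{\sqrt{d/m},\sqrt\kappa\}$ (Theorem~\ref{thm:main}). In particular, fleets with a common duration have PoA at most $3$ for all $d\ge 2$. When durations are unrestricted, a constant guarantee requires the number of owners of each model to grow linearly in $d$, and this is also enough.

\subsection{Other Related Works}

\noindent\textbf{Competing stores.} The closest model is that of Cruise, Flatley and Zachary~\cite{CFZ}, who study Cournot competition in discrete time among stores with individual rate and capacity limits. They give existence and uniqueness results and describe best responses by Lagrange multipliers, of which our marginal values are a continuous-time version. They assume that revenue is concave and increasing in a store's own sales. This fails for monomials, and our lower bound exploits the failure. Hu, Ludkovski and Zhang~\cite{HLZ} treat heterogeneous batteries in a linear-quadratic stochastic game, with penalties in place of hard limits. Numerical studies~\cite{ABBX,EG} find that a few competitors remove most of the inefficiency. We know of no earlier worst-case bound for batteries of different durations under monomial prices.

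\noindent\textbf{Market structure.} Sioshansi~\cite{Sio} shows that storage can lower welfare when generators are strategic or own the storage, and Andr\'es-Cerezo and Fabra~\cite{AF} compare ownership structures for storage and generation. Our generators are competitive, so the loss comes from the storage sector alone. That separate sellers of complements can do worse than a monopolist goes back to Cournot~\cite{Cou} and Spengler~\cite{Spe}. Here all firms trade one good at one price, and the complementarity is created by their constraints. Efficiency bounds for a single Cournot market with convex demand appear in~\cite{TX}.

\noindent\textbf{Techniques.} As in~\cite{JNS}, we begin with the variational inequality of a best response. Our dual problems trade total variation against an integral penalty, like the $K$-functionals of interpolation theory. The idea of keeping only a subsequence along which two quantities both grow geometrically is borrowed from that theory~\cite{BK}.

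\section{Model and Notations}

\subsection{Market Model}

Time is the interval $[0,1]$ with its endpoints identified. Integrals without limits are over this cycle, and statements about schedules hold almost everywhere. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. The demand is a measurable function $D:[0,1]\to[0,1]$.

There are $n$ batteries, each with its own owner. Battery $i$ has power rating $\gamma_i>0$, energy capacity $c_i>0$ and \emph{duration} $c_i/\gamma_i$. It chooses a measurable discharge rate $B_i$ in $\cC_i=\cC(\gamma_i,c_i)$, where
\[
\cC(\gamma,c)=\Big\{B:\ |B|\le\gamma,\quad \int B=0,\quad
\Big|\int_{t_1}^{t_2}B\Big|\le c\ \text{ for all }t_1,t_2\Big\}.
\]
The last two conditions say that the state of charge $-\int_0^tB$ is periodic and has oscillation at most $c$. The set $\cC(\gamma,c)$ is convex, symmetric about $0$, and invariant under rotations of the cycle. The aggregate discharge is $S=\sum_iB_i$, which ranges over $\cC=\cC_1+\dots+\cC_n$. The net demand is $N=D-S$.

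\subsection{Pricing, Welfare, and Efficiency Metrics}

Fix $d\ge2$. The price is $P(z)=z_+^d$ and the generation cost is $G(z)=z_+^{d+1}/(d+1)$. A positive coefficient in front of $P$ would change none of our ratios. The revenue of battery $i$, the welfare gain, and the planner's optimum are
\[
\REV_i=\int B_i\,P(N),\qquad
\WEL_D(S)=\int \big(G(D)-G(D-S)\big),\qquad
\OPT(D)=\sup_{S\in\cC}\WEL_D(S).
\]
We drop $D$ from the notation when it is clear. Convexity of $G$ gives
\begin{equation}\label{eq:sandwich}
\int S\,P(D-S)\ \le\ \WEL(S)\ \le\ \int S\,P(D).
\end{equation}
The left side is the total revenue of the fleet. The monopoly revenue
\[
\MON=\sup_{S\in\cC}\int S\,P(D-S)
\]
is therefore a lower bound on the welfare gain under a single profit-maximizing owner.

\begin{definition}
An \emph{equilibrium} is a profile $(B_1,\dots,B_n)$ in which each $B_i$ maximizes $\REV_i$ over $\cC_i$, given the other schedules. For a class $\cI$ of instances, $PoA(\cI)$ is the least $\rho\ge1$ such that $\OPT\le\rho\,\WEL(S)$ at every equilibrium of every instance in $\cI$.
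\end{definition}

\begin{remark}
The model of~\cite{JNS} also requires $0\le N\le1$. We do not impose this shared constraint, so an owner's deviations are limited only by its own battery. Every equilibrium satisfies it anyway (Lemma~\ref{lem:structure}), as do the planner's and the monopolist's schedules in our lower bound.
\end{remark}

\section{Competition between Unequal Batteries}

For an integer $m\ge1$ and $\kappa\in[1,\infty]$, let $\cI(d,m,\kappa)$ consist of the instances of degree $d$, with any demand and any number of batteries, in which
\begin{itemize}
\item[-] every pair of ratings $(\gamma_i,c_i)$ that occurs is shared by at least $m$ batteries, and
\item[-] the longest duration is at most $\kappa$ times the shortest.
\end{itemize}
The class $\cI(d,1,\infty)$ places no restriction on the fleet.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\rho=\max\big\{1,\min\{\sqrt{d/m},\sqrt\kappa\}\big\}$. Then
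\[
\rho/5\ \le\ PoA(\cI(d,m,\kappa))\ \le\ 161\,\rho .
\]
\end{theorem}

The two inequalities are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. We first collect some facts about equilibria. The marginal revenue of battery $i$ is $\lambda_i=P(N)-B_iP'(N)$. Differentiating $\REV_i$ along a segment of $\cC_i$ shows that, at an equilibrium,
\begin{equation}\label{eq:vi}
\int\lambda_i\,(X-B_i)\le0\qquad\text{for all }X\in\cC_i .
\end{equation}

\begin{lemma}\label{lem:structure}
At every equilibrium, $0\le N\le 1$ and $B_i\le N/d$ for all $i$.
\end{lemma}

Thus no owner ever sells at a rate above $1/d$, however powerful its battery is. Revenue is not concave in an owner's schedule, so existence needs an argument. The following case covers our lower bound.

\begin{lemma}\label{lem:exist}
If $D$ is a step function with finitely many steps, then an equilibrium exists.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:eq}.

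\section{Upper Bounds}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For $d\ge2$, the quantity $PoA(\cI(d,m,\kappa))$ is at most
\[
\text{\rm(a)}\quad 1+2\sqrt\kappa
\qquad\text{and at most}\qquad
\text{\rm(b)}\quad 1+160\max\{1,\sqrt{d/m}\}.
\]
\end{theorem}

This implies the upper bound of Theorem~\ref{thm:main}. Fix an equilibrium for the rest of the section. Its net demand $N$ is nonnegative by Lemma~\ref{lem:structure}, and we set
\[
p=N^d,\qquad y=N^{d-1},\qquad s=P'(N)=d\cdot y .
\]
For a bounded measurable weight $w\ge0$, define
\[
V_w(\gamma,c)=\sup_{X\in\cC(\gamma,c)}\int\Big(pX-\frac w4X^2\Big).
\]

\begin{lemma}\label{lem:reduce}
We have $\OPT(D)\le\WEL_D(S)+2\,\OPT(N)$ and $\WEL_D(S)\ge\sum_iV_s(\gamma_i,c_i)$.
\end{lemma}

\begin{proof}
For $S^*\in\cC$ we have $\WEL_D(S^*)=\WEL_D(S)+\WEL_N(S^*-S)$. The functional $\WEL_N$ is concave and vanishes at $0$, so the last term is at most $2\,\WEL_N((S^*-S)/2)$. Since $(S^*-S)/2\in\cC$, the first claim follows. For $X\in\cC_i$, inequality~\eqref{eq:vi} gives
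\[
\int pX\le\int pB_i+\int sB_i(X-B_i)\le\REV_i+\int\frac s4X^2 .
\]
Hence $\REV_i\ge V_s(\gamma_i,c_i)$. Sum over $i$ and use~\eqref{eq:sandwich}.
\end{proof}

It remains to compare $\OPT(N)$, which the batteries achieve together, with a sum of values that they achieve separately. We do this in the dual. Let $\cL$ be the set of nonnegative Lipschitz functions on the cycle, and let $\TV(\mu)=\int|\mu'|$. One may read $\mu(t)$ as the marginal value of stored energy at time $t$. We use the convention that $e^2/0$ is $0$ for $e=0$ and $\infty$ otherwise. Define
\[
H_{\gamma,w}(e)=\max_{|b|\le\gamma}\Big(eb-\frac w4b^2\Big)=
\begin{cases}e^2/w,&|e|\le\gamma w/2,\\
\gamma|e|-\gamma^2w/4,&|e|>\gamma w/2,\end{cases}
\]
and note that
\begin{equation}\label{eq:huber}
H_{\gamma,w}(e)\ge\min\{\gamma|e|/2,\ e^2/w\}.
\end{equation}
In the next two lemmas, $q$ ranges over bounded measurable nonnegative functions. Their proofs are in Appendix~\ref{app:dual}.

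\begin{lemma}\label{lem:dual}
For all $\gamma,c>0$,
\begin{align}
V_w(\gamma,c)&=\inf_{\mu\in\cL}\Big[\frac c2\TV(\mu)+\int H_{\gamma,w}(\mu-p)\Big]\label{eq:dual1}\\
&=\inf_{\mu\in\cL,\ q}\Big[\frac c2\TV(\mu)+\gamma\int|q-\mu|+\int\frac{(q-p)^2}{w}\Big].\label{eq:dual2}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:planner}
At each time, let $\Phi(q)=\int_p^q(u^{1/d}-N)\di u$. Then
\begin{equation}\label{eq:phi}
\Phi(q)\le\min\big\{|q-p|\cdot|q^{1/d}-N|,\ (q-p)^2/s\big\}.
\end{equation}
Moreover, for every $q$ and all $\nu_1,\dots,\nu_n\in\cL$,
\begin{equation}\label{eq:planner}
\OPT(N)\le\int\Phi(q)+\sum_i\Big[\frac{c_i}2\TV(\nu_i)+\gamma_i\int|q-\nu_i|\Big].
\end{equation}
\end{lemma}

\subsection{Comparable Durations}

\noindent\emph{Proof of Theorem~\ref{thm:upper}(a).}
Assume $\kappa<\infty$. Taking all $\nu_i$ equal in~\eqref{eq:planner}, and using~\eqref{eq:phi} and~\eqref{eq:dual2}, we get
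\[
\OPT(N)\le V_s\Big(\sum_i\gamma_i,\sum_ic_i\Big).
\]
Let $\theta$ be the geometric mean of the shortest and longest durations, and let $\alpha_i=\min\{\gamma_i,c_i/\theta\}$. Both $\gamma_i$ and $c_i/\theta$ lie in $[\alpha_i,\sqrt\kappa\,\alpha_i]$. By~\eqref{eq:dual2}, the function $v(\alpha)=V_s(\alpha,\theta\alpha)$ is an infimum of affine functions with nonnegative coefficients, so $v(\alpha)/\alpha$ is nonincreasing. Since $V_s$ is nondecreasing in both ratings,
\[
\OPT(N)\le v\Big(\sqrt\kappa\sum_i\alpha_i\Big)\le\sqrt\kappa\sum_iv(\alpha_i)
\le\sqrt\kappa\sum_iV_s(\gamma_i,c_i).
\]
Lemma~\ref{lem:reduce} completes the proof.\qed

\subsection{Arbitrary Durations}

Formula~\eqref{eq:dual1} supplies one marginal value for each battery. We cannot simply insert these into~\eqref{eq:planner}. A battery pays only quadratically in~\eqref{eq:dual1} for a small discrepancy, whereas~\eqref{eq:planner} charges it at the full power rating. We therefore process the marginal values from the smoothest to the roughest, and move each one towards its predecessor by at most a tolerance. The tolerance at scale $a>0$ is
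\[
\Delta_a(\varphi)=a\cdot\max\{a^d,\varphi\}^{1-1/d},\qquad\varphi\ge0 .
\]
It is $1$-Lipschitz in $\varphi$, because its derivative for $\varphi>a^d$ is $(1-1/d)\,a\varphi^{-1/d}$. It does not involve $N$, which will let us control total variation. Set
\[
K=\max\{1,\sqrt{d/m}\}\in[1,d],\qquad
J_a(e)=\min\Big\{a|e|,\ \frac{e^2}{Ky}\Big\}.
\]
The following lemma concerns a single instant, so all quantities in it are numbers.

\begin{lemma}\label{lem:chain}
Let $a_1,\dots,a_L>0$ satisfy $a_{k+1}\ge2a_k$, let $\varphi_1,\dots,\varphi_L\ge0$, and put $\varphi_{L+1}=p$. Let $\nu_1=\varphi_1$. For $1\le k\le L$, let $\nu_{k+1}$ be the point of
\[
\big[\varphi_{k+1}-\Delta_{a_k}(\varphi_{k+1}),\ \varphi_{k+1}+\Delta_{a_k}(\varphi_{k+1})\big]
\]
nearest to $\nu_k$. Then all $\nu_k$ are nonnegative and, with $J=\sum_{k=1}^LJ_{a_k}(\varphi_k-p)$,
\[
\sum_{k=1}^L\frac{a_k}K|\nu_{k+1}-\nu_k|\le8J
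\qquad\text{and}\qquad
\Phi(\nu_{L+1})\le16J .
\]
\end{lemma}

\begin{proof}
The point $\nu_{k+1}$ lies between $\nu_k$ and $\varphi_{k+1}$, which gives nonnegativity. Write $e_k=\varphi_k-p$ and $f_k=\nu_k-p$, so that $e_{L+1}=0$. Let $r_0=0$ and
\[
r_k=\Delta_{a_k}(p)=a_k\max\{a_k,N\}^{d-1}.
\]
Then $r_k\ge2r_{k-1}$, $r_k\ge a_ky$, and $|\Delta_{a_k}(\varphi_{k+1})-r_k|\le|e_{k+1}|$. In particular,
\begin{equation}\label{eq:fk}
|f_k|\le2|e_k|+r_{k-1}\qquad(1\le k\le L+1).
\end{equation}

For the first inequality, we use~\eqref{eq:fk} and $r_{k-1}\le r_k/2$ to obtain
\begin{align*}
|\nu_{k+1}-\nu_k|&=\big(|f_k-e_{k+1}|-\Delta_{a_k}(\varphi_{k+1})\big)_+
\le\big(|f_k|+2|e_{k+1}|-r_k\big)_+\\
&\le2\big(|e_k|-r_k/8\big)_++2\big(|e_{k+1}|-r_k/8\big)_+ .
\end{align*}
The bound $(x-h)_+\le\min\{x,x^2/(4h)\}$ for $x,h\ge 0$, applied with $h=a_ky/8\le r_k/8$, shows that $(a_k/K)(|e|-r_k/8)_+\le2J_{a_k}(e)$ for every $e$. The $k$th term of the sum is thus at most $4J_{a_k}(e_k)+4J_{a_k}(e_{k+1})$. As $J_a$ is nondecreasing in $a$ and $e_{L+1}=0$, the total is at most $8J$.

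For the second inequality, let $f=|f_{L+1}|$, which we may assume is positive. By~\eqref{eq:fk}, $f\le r_L$. Let $k_0$ be the least index with $r_{k_0}\ge f/2$. Each $f_{k+1}$ lies between $f_k$ and $e_{k+1}$, so
\[
f\le\max\{|f_{k_0}|,|e_{k_0+1}|,\dots,|e_L|\},
\qquad\text{while}\qquad |f_{k_0}|\le2|e_{k_0}|+f/2 .
\]
Hence some $k$ with $k_0\le k\le L$ has $f\le4|e_k|$. This $k$ also satisfies $f\le2r_k$.

Let $\zeta=\nu_{L+1}^{1/d}$. If $|\zeta-N|>2a_k$, then $\max\{\zeta,N\}\ge\max\{a_k,N\}$, and
\[
f=|\zeta^d-N^d|\ge|\zeta-N|\max\{\zeta,N\}^{d-1}>2r_k,
\]
a contradiction. So $|\zeta-N|\le2a_k$. Now~\eqref{eq:phi} and $s\ge Ky$ give
\[
\Phi(\nu_{L+1})\le\min\Big\{2a_kf,\ \frac{f^2}{Ky}\Big\}\le16J_{a_k}(e_k).\qedhere
\]
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:upper}(b).}
Group identical batteries into types. In this proof $(\gamma_j,c_j)$ denotes the \emph{total} ratings of type $j$. Treating each type as one battery leaves $\cC$ unchanged, so~\eqref{eq:planner} applies to types. A type with $m_j\ge m$ members contributes
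\[
m_jV_s(\gamma_j/m_j,c_j/m_j)=V_{s/m_j}(\gamma_j,c_j)\ge V_{K^2y}(\gamma_j,c_j)=:V_j
\]
to the sum in Lemma~\ref{lem:reduce}. It is therefore enough to prove
\begin{equation}\label{eq:goal}
\OPT(N)\le80K\sum_jV_j .
\end{equation}
Fix $\varepsilon>0$. By~\eqref{eq:dual1} there are $\mu_j\in\cL$ and numbers $T_j>\TV(\mu_j)$ such that
\[
\frac{c_j}2T_j+E_j\le V_j+\varepsilon,\qquad\text{where }E_j=\int H_{\gamma_j,K^2y}(\mu_j-p).
\]

\paragraph{Step 1: choosing the scales.}
Let $\ell_j=\lceil\log_2T_j\rceil$, and let $\Gamma(\ell)$ be the total power of the types with $\ell_j\le\ell$. Put $h_1=\min_j\ell_j$. Given $h_k$, let $h_{k+1}$ be the least integer with $\Gamma(h_{k+1})\ge2\Gamma(h_k)$. Stop, at $k=L$, when there is no such integer. Set $h_0=-\infty$, $h_{L+1}=\infty$, and
\[
a_k=K\,\Gamma(h_k)/4\qquad(1\le k\le L).
\]
The integers $h_1,\dots,h_L$ are strictly increasing, and $a_{k+1}\ge2a_k$.

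\paragraph{Step 2: one representative per scale.}
The types in $A_k=\{j:h_{k-1}<\ell_j\le h_k\}$ have total power $g_k\ge\Gamma(h_k)/2=2a_k/K$. For $j\in A_k$ and any $e$, inequality~\eqref{eq:huber} gives
\[
\frac{\gamma_j}{g_k}J_{a_k}(e)\le\min\Big\{\frac{K\gamma_j|e|}2,\ \frac{e^2}{Ky}\Big\}
\le K\,H_{\gamma_j,K^2y}(e).
\]
The weights $\gamma_j/g_k$ sum to one over $A_k$. Hence one of the functions $\mu_j$ with $j\in A_k$, which we call $\varphi_k$, satisfies
\begin{equation}\label{eq:rep}
\int J_{a_k}(\varphi_k-p)\le K\sum_{j\in A_k}E_j,\qquad\TV(\varphi_k)\le2^{h_k}.
\end{equation}

\paragraph{Step 3: reconciling the representatives.}
Apply Lemma~\ref{lem:chain} at every time. This defines functions $\nu_1,\dots,\nu_L$, $q=\nu_{L+1}$ and $J$. By~\eqref{eq:rep}, $\int J\le K\sum_jE_j$. For $2\le k\le L$, the function $\nu_k$ is the median of $\nu_{k-1}$ and the two functions $\varphi_k\pm\Delta_{a_{k-1}}(\varphi_k)$. A median changes by at most the largest change in its arguments, so for any two times $t,t'$,
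\[
|\nu_k(t)-\nu_k(t')|\le|\nu_{k-1}(t)-\nu_{k-1}(t')|+2|\varphi_k(t)-\varphi_k(t')| .
\]
It follows that, for all $k\le L$, we have $\nu_k\in\cL$ and
\[
\TV(\nu_k)\le2\,(2^{h_1}+\dots+2^{h_k})\le4\cdot2^{h_k}.
\]

\paragraph{Step 4: bounding the planner.}
Assign to type $j$ the function $\nu_{k(j)}$, where $h_{k(j)}\le\ell_j<h_{k(j)+1}$. Then $\TV(\nu_{k(j)})\le4\cdot2^{\ell_j}\le8T_j$. The types with $k(j)\le k$ are those with $\ell_j<h_{k+1}$. By Step~1, their total power is less than $2\Gamma(h_k)=8a_k/K$. So at every time
\[
\sum_j\gamma_j|q-\nu_{k(j)}|\le\sum_j\gamma_j\sum_{k=k(j)}^L|\nu_{k+1}-\nu_k|
\le\sum_{k=1}^L\frac{8a_k}K|\nu_{k+1}-\nu_k|\le64J .
\]
Together with $\Phi(q)\le16J$, inequality~\eqref{eq:planner} now yields
\[
\OPT(N)\le80K\sum_jE_j+8\sum_j\frac{c_j}2T_j\le80K\sum_j(V_j+\varepsilon).
\]
Letting $\varepsilon\to0$ proves~\eqref{eq:goal}.\qed

\section{Lower Bounds}\label{sec:lower}

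In the markets below, cheap energy arrives in a cluster of short bursts. Only the fast batteries have the power to collect it, and only the slow batteries have the capacity to hold it. Most of it must therefore pass from the former to the latter, and Lemma~\ref{lem:structure} limits the rate of that transfer.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, and let $m,m',M$ be positive integers with $mM^2\le d$. For each $\tau\in(0,1/M)$ there is an instance with a $\{0,1\}$-valued step demand, $m$ identical fast batteries, and $m'$ identical slow batteries of $M^2$ times their duration, with the following properties.
\begin{itemize}
\item[(i)] An equilibrium exists, and every equilibrium has $\WEL(S)\le3\tau/M$.
\item[(ii)] As $\tau\to0$, we have $\OPT/\tau\to d/(d+1)$ and $\liminf\MON/\OPT\ge(d+1)^{-1/d}$.
\end{itemize}
\end{theorem}

\begin{proof}
Divide the window $W=[0,M\tau)$ into $M$ cells of length $\tau$. Each cell begins with a trough of length $\tau/M$. Let $U$ be the union of the troughs, so that $U$ has measure $\tau$, and let $D=1-\mathbf 1_U$. The fast batteries have total power $1$ and total capacity $\tau/M$. The slow batteries have total power $1/M$ and total capacity $\tau$. Each total is shared equally within its group, so the durations are $\tau/M$ and $M\tau$.

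\emph{Equilibria.} Existence follows from Lemma~\ref{lem:exist}. Let $S^{\rm f}$ and $S^{\rm s}$ be the aggregate schedules of the two groups at an equilibrium. By~\eqref{eq:sandwich} and $\int S^{\rm s}=0$,
\[
\WEL(S)\le\int_{U^c}S=-\int_US^{\rm s}+\int_{W^c}S^{\rm f}+\int_{W\setminus U}S^{\rm f}.
\]
The first term is at most $\tau/M$ by the power limit of the slow group. The second is at most $\tau/M$ by the energy limit of the fast group, since $W^c$ is an interval. Lemma~\ref{lem:structure} gives $S^{\rm f}\le m/d$, so the third is at most $mM\tau/d\le\tau/M$. This proves~(i).

\emph{The planner.} Consider the schedules
\[
X^{\rm f}=\tfrac1M\mathbf 1_W-\mathbf 1_U,\qquad X^{\rm s}=\tau-\tfrac1M\mathbf 1_W .
\]
The first has $|X^{\rm f}|\le1$ and vanishes outside $W$. In each cell it charges less than $\tau/M$ and then discharges the same amount. The second has $|X^{\rm s}|\le1/M$ and mean zero, and it charges less than $\tau$ in total. So they are feasible for the fast and slow groups respectively. Their sum $X=\tau-\mathbf 1_U$ makes the net demand constant and equal to $1-\tau$, which is optimal by Jensen's inequality. Thus, for fixed $d$,
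\[
\OPT=\frac{(1-\tau)-(1-\tau)^{d+1}}{d+1}=\frac{d}{d+1}\,\tau+O(\tau^2).
\]

\emph{The monopolist.} With $\xi=(d+1)^{-1/d}$, the schedule $\xi X\in\cC$ earns
\[
\xi\tau(1-\tau)\big[(1-\xi\tau)^d-\xi^d(1-\tau)^d\big]=\xi\,\frac d{d+1}\,\tau+O(\tau^2).
\]
This proves~(ii).
\end{proof}

\noindent\emph{Proof of the lower bound in Theorem~\ref{thm:main}.}
The claim is trivial for $\rho\le5$. Otherwise $d>25$, and $M=\lfloor\rho\rfloor$ satisfies $mM^2\le d$, $M^2\le\kappa$ and $M\ge4\rho/5$. With $m'=m$, the instances of Theorem~\ref{thm:lower} belong to $\cI(d,m,\kappa)$. Letting $\tau\to0$ gives $PoA\ge\frac d{d+1}\cdot\frac M3\ge\rho/5$.\qed

\begin{cor}\label{cor:breakup}
For all $d\ge2$ and $n\ge2$ there is an instance with $n$ batteries that has an equilibrium, and in which
\[
\MON\ge\Big(1-\frac{\ln(d+1)}d\Big)\OPT,
\qquad\text{but}\qquad
\WEL(S)\le\frac5{\lfloor\sqrt d\rfloor}\,\OPT\quad\text{at every equilibrium.}
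\]
Conversely, in every instance, every equilibrium retains at least a $1/(161\sqrt d)$ fraction of the welfare gain of any schedule available to a single owner.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $m=1$, $m'=n-1$, $M=\lfloor\sqrt d\rfloor$ and $\tau$ small, noting that $(d+1)^{-1/d}>1-\ln(d+1)/d$ and $3(d+1)/d<5$. The converse follows from Theorem~\ref{thm:upper}(b).
\end{proof}

In this example the fast battery has only a $1/(M+1)$ share of the fleet's energy capacity, and the rest may be spread over arbitrarily many owners. The loss therefore persists in markets whose concentration, measured by energy capacity, tends to zero.

\section{Discussion and Future Research Directions}

Under monomial prices and deterministic demand, dividing a fleet among competing owners can reduce the gain from storage by a factor of order $\sqrt d$, and by no more. A large loss needs both a steep supply curve and widely different durations. Increasing the total number of owners does not prevent it. It is prevented by having on the order of $d$ owners of each battery model.

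We have not optimized the constants, and the results describe growth rates. Our lower-bound estimates say nothing for small degrees such as $d=2$ or $3$, where exact values would be of interest. The upper bounds are not proved for stochastic demand, ramp limits or conversion losses, each of which changes the dual problem in Lemma~\ref{lem:dual}. It remains open whether any of these features pushes the loss beyond order $\sqrt d$.

\appendix

\section{Proofs of Lemmas~\ref{lem:structure} and~\ref{lem:exist}}\label{app:eq}

We first show that a battery can cancel any part of its sales by also cancelling some purchases. The construction is the standard Skorokhod reflection: the battery stops charging whenever it is full.

\begin{lemma}\label{lem:cancel}
Let $B\in\cC(\gamma,c)$, and let $X$ be measurable with $0\le X\le B_+$. There is $Y$ with $0\le Y\le B_-$ and $\int Y=\int X$ such that $B-X+Y\in\cC(\gamma,c)$.
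\end{lemma}

\begin{proof}
Rotate the cycle so that the state of charge is largest at time $0$. Then $x(t)=-\int_0^tB$ lies in $[-c,0]$, and $x(1)=0$. Let
\[
u(t)=x(t)+\int_0^tX,\qquad \Lambda(t)=\max_{0\le t'\le t}u(t').
\]
The function $\Lambda$ is Lipschitz, $\Lambda(0)=0$, and $Y=\Lambda'$ satisfies $0\le Y\le(u')_+=(X-B)_+=B_-$. Since $x\le0$, we have $\Lambda(t)\le\int_0^tX$. Equality holds at $t=1$ because $x(1)=0$. The new state of charge $u-\Lambda$ is therefore periodic and lies between $x$ and $0$. Finally, $B-X+Y$ lies between $0$ and $B$, so it obeys the power limit.
\end{proof}

Let $R_i=D-\sum_{j\ne i}B_j=N+B_i$ be the demand left to battery $i$. Then $\REV_i=\int\pi(R_i,B_i)$, where $\pi(R,b)=b\,(R-b)_+^d$. This function is continuously differentiable in $b$ and vanishes for $b\ge R$. For $b<R$,
\[
\partial_b\pi=(R-b)^{d-1}\big(R-(d+1)b\big),\qquad
\partial_b^2\pi=d\,(R-b)^{d-2}\big((d+1)b-2R\big).
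\]
Put $\bar b(R)=R_+/(d+1)$. It follows that $\pi(R,\cdot)$ is nondecreasing and concave on $(-\infty,\bar b(R)]$, and that $\bar b(R)$ is a global maximizer, which is unique when $R>0$.

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:structure}.}
We first show $N\ge0$. Let $Z=\{N\le0\}$, and apply Lemma~\ref{lem:cancel} to $B_i$ with $X=(B_i)_+\mathbf 1_Z$. Since $\lambda_i=0$ on $Z$, inequality~\eqref{eq:vi} gives $\int\lambda_iY\le0$. But $\lambda_i>0$ on $\{B_i<0\}\setminus Z$, so $Y$ vanishes outside $Z$. Hence
\[
\int_Z(B_i)_-\ge\int Y=\int_Z(B_i)_+ .
\]
Summing over $i$ gives $\int_ZN\ge\int_ZD\ge0$, so $N=0$ on $Z$.

Next, apply Lemma~\ref{lem:cancel} with $X=(B_i-\bar b(R_i))_+$. Where $X>0$ we have $R_i\ge B_i>0$, so the new schedule earns strictly more. Where $Y>0$ it earns no less, and elsewhere it is unchanged. At an equilibrium we must therefore have $X=0$. So wherever $B_i>0$ we have $(d+1)B_i\le N+B_i$, which proves $B_i\le N/d$.

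Finally, suppose that $\bar N=\operatorname{ess\,sup}N>1$, and let $\delta=(\bar N-1)/2$. Choose $\eta\in(0,\delta)$ with $P(\bar N-\eta)+\delta/n>P(\bar N)$. On the set $\{N>\bar N-\eta\}$ we have $S<-\delta$ and $P'(N)\ge1$. So some battery $i$ has $B_i<-\delta/n$ on a subset $F$ of positive measure, and $\lambda_i>P(\bar N)$ on $F$. Apply Lemma~\ref{lem:cancel} to $-B_i$ with $X=|B_i|\mathbf 1_F$. We obtain $0\le Y\le(B_i)_+$ with $\int Y=\int X$ and $B_i+X-Y\in\cC_i$. Since $\lambda_i\le P(\bar N)$ wherever $B_i>0$, we get $\int\lambda_i(X-Y)>0$, contradicting~\eqref{eq:vi}.\qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:exist}.}
Let $\cC_i^0$ be the set of schedules in $\cC_i$ that are constant on each step of $D$. It is a nonempty compact convex set of finite dimension. Averaging a schedule over each step maps $\cC_i$ into $\cC_i^0$, because it replaces the state of charge by a linear interpolant. Define
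\[
\hat\pi(R,b)=\pi\big(R,\min\{b,\bar b(R)\}\big)\ge\pi(R,b).
\]
This function is continuous, and it is concave and nondecreasing in $b$.

Given step schedules of the other batteries, let $\beta_i$ be the set of those maximizers of $\int\hat\pi(R_i,B)$ over $\cC_i^0$ that satisfy $B\le\bar b(R_i)$. This set is convex, and as a correspondence it has a closed graph. To see that it is nonempty, take any maximizer $B$, apply Lemma~\ref{lem:cancel} with $X=(B-\bar b(R_i))_+$, and average over the steps. The result satisfies the required inequality, and its objective value is no smaller.

Kakutani's fixed point theorem gives a profile with $B_i\in\beta_i$ for all $i$. For any $X\in\cC_i$ with stepwise average $\bar X$, Jensen's inequality gives
\[
\int\pi(R_i,X)\le\int\hat\pi(R_i,X)\le\int\hat\pi(R_i,\bar X)
\le\int\hat\pi(R_i,B_i)=\int\pi(R_i,B_i).
\]
So the profile is an equilibrium.\qed

\section{Proofs of Lemmas~\ref{lem:dual} and~\ref{lem:planner}}\label{app:dual}

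Every $X\in\cC(\gamma,c)$ has a periodic antiderivative with values in $[-c/2,c/2]$. Integration by parts shows that, for every Lipschitz function $\mu$ on the cycle,
\begin{equation}\label{eq:parts}
\int\mu X\le\frac c2\TV(\mu).
\end{equation}

\noindent\emph{Proof of Lemma~\ref{lem:dual}.}
Let $|X|\le\gamma$, and consider the infimum of $\frac c2\TV(\mu)-\int\mu X$ over all real Lipschitz functions $\mu$ on the cycle. If $X\in\cC(\gamma,c)$, it equals $0$ by~\eqref{eq:parts}. Otherwise it equals $-\infty$. Indeed, if $\int X\ne0$ we can use constant functions. If $|\int_IX|>c$ for an interval $I$, we can use multiples of a Lipschitz approximation to $\mathbf 1_I$ with total variation at most $2$. Therefore
\[
V_w(\gamma,c)=\sup_{|X|\le\gamma}\ \inf_\mu\
\Big[\frac c2\TV(\mu)+\int\Big((p-\mu)X-\frac w4X^2\Big)\Big].
\]
Sion's theorem~\cite{Sion} allows the supremum and infimum to be exchanged when both domains are convex, one is compact, and the function is concave and upper semicontinuous in the maximized variable and convex and lower semicontinuous in the other. These conditions hold with the weak $L^2$ topology for $X$ and the Lipschitz norm for $\mu$.

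After the exchange, the supremum is taken pointwise and gives $\int H_{\gamma,w}(\mu-p)$, as $H_{\gamma,w}$ is even. Since $p\ge0$, replacing $\mu$ by $\mu_+$ increases neither $\TV(\mu)$ nor $|\mu-p|$. This proves~\eqref{eq:dual1}.

For~\eqref{eq:dual2}, note that $H_{\gamma,w}(e)=\min_f\big(\gamma|e-f|+f^2/w\big)$. The minimum is attained at the point $f$ of $[-\gamma w/2,\gamma w/2]$ nearest to $e$. For $e=\mu-p$, the corresponding $q=p+f$ lies between $p$ and $\mu$, so it is bounded and nonnegative.\qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:planner}.}
The first bound in~\eqref{eq:phi} holds because the integrand is monotone and vanishes at $u=p$. The second is trivial if $N=0$, so let $N>0$. If $q\ge p$, concavity gives $u^{1/d}-N\le(u-p)/s$, and hence $\Phi(q)\le(q-p)^2/(2s)$. If $0<q<p$, we use
\[
N-u^{1/d}=N\big(1-(u/p)^{1/d}\big)\le\frac Nd\ln\frac pu=\frac ps\ln\frac pu
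\]
and $\ln(p/q)\ge1-q/p$ to get
\[
\Phi(q)\le\frac ps\Big(p-q-q\ln\frac pq\Big)\le\frac{(p-q)^2}s .
\]
The case $q=0$ follows by continuity.

For $q\ge0$, the concave function $z\mapsto G(N)-G(z)-q(N-z)$ is maximized over $\mathbb R$ at $z=q^{1/d}$. Its maximum vanishes at $q=p$ and has derivative $q^{1/d}-N$ in $q$, so it equals $\Phi(q)$. Hence, for any $X_i\in\cC_i$,
\[
\WEL_N\Big(\sum_iX_i\Big)\le\int\Phi(q)+\sum_i\int qX_i .
\]
Write $qX_i=\nu_iX_i+(q-\nu_i)X_i$, and apply~\eqref{eq:parts} and $|X_i|\le\gamma_i$. This proves~\eqref{eq:planner}.\qed

\end{document}
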